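# On the Sharp Threshold for Bounded Excess Age of Information in Large Random Access Networks without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that report sensor readings over a slotted collision channel with independent erasures, no feedback and no interference cancellation. Readings follow i.i.d. Bernoulli processes of total rate $\lambda$ per slot. The *excess age* is the amount by which the average age of information (AoI) exceeds that of an ideal channel. For the slotted ALOHA policies optimized by Munari, it is at least $n-1$ slots. We study its minimum over all feedback-free policies, including those that use node identities, a common clock and shared randomness. Let the erasure probability be fixed and let $\lambda\ln n\to\beta$ as $n\to\infty$. If $\beta$ is below an explicit threshold $\kappa$, the minimum converges to an explicit constant. If $\beta>\kappa$, it equals $n^{1-\kappa/\beta+o(1)}$. Without erasures, $\kappa=(\ln 2)^2$ and the constant is less than one slot.

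## I. Introduction

Age of information (AoI) measures how old the freshest reading held by a monitor is [1], [2]. It is a natural metric for networks in which many simple devices report to one gateway. Such devices often share the medium through random access, and often never learn whether a packet was received.

The effect of contention is best understood when readings can be generated at will. With $n$ nodes on a collision channel, slotted ALOHA has an average AoI of about $en$ slots [3], which collision feedback can lower to $en/2$ [4]. Without feedback, Zhu *et al.* [5] recently showed that the best protocol in a general backoff family attains about $2.156\,n$.

Munari [6] studied the feedback-free case in which each node obtains a new reading with probability $\alpha$ per slot and packets are erased with probability $\varepsilon$. He optimized two access probabilities, one for fresh and one for stale packets. Within this family, retransmissions help only when $\varepsilon>0$. History-dependent access probabilities have since been proposed and analyzed approximately (see [5, Sec. I-B]). In this traffic model even an ideal channel has average AoI $1/2+1/\alpha$, so a policy controls only the *excess* over that value. Every policy in [6] has an excess of at least $n-1$ slots, however rare the readings are.

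We ask how far the excess can be reduced by an arbitrary feedback-free policy in the same model. The answer changes abruptly when $n\alpha$ is of order $1/\ln n$. Fix $\varepsilon<1$, and let

$$
f(g)=-\frac{g}{1-\varepsilon}\ln\!\big(1-(1-\varepsilon)e^{-g}\big),\qquad \kappa=\max_{g>0}f(g).
$$

Suppose that $n\alpha\ln n\to\beta$ as $n\to\infty$. For $\beta<\kappa$, we prove that the minimum excess converges to $e^{g_\beta}/(1-\varepsilon)-1$ slots, where $g_\beta$ is the smallest solution of $f(g)=\beta$. For $\beta>\kappa$, it is $n^{1-\kappa/\beta+o(1)}$ (Theorem 1). The lower bounds allow identities, a common clock and shared randomness. The matching policies use none of these. For $0<\beta<\kappa$, a bounded excess requires at least order $\ln n$ transmissions per reading, even when $\varepsilon=0$.

Several ingredients have precedents. Sending blind copies goes back to diversity ALOHA [7]. The closest earlier converse is due to Hajek, Likhanov and Tsybakov [8], who bounded the probability that a packet of a Poisson population is still undelivered before delayed feedback can help. The constant $(\ln2)^2$ is known from that setting, from Bloom filters [9] and from group testing [11]. From [8], [10], [11] we take the idea of bounding a loss probability by a product and then averaging its logarithm. Inequality (4) below is a version of the no-feedback age bound of [12] for time-varying loss probabilities. To our knowledge, the threshold for arbitrary coordinated policies and the exact excess below it are new.

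## II. System Model and Preliminaries

We use the model of [6]. At the start of every slot $t\in\mathbb Z$, each of $n$ nodes independently obtains a reading with probability $\alpha\in(0,1)$. We write $\lambda=n\alpha$. The channel is used from slot $1$ on, and the gateway initially holds the latest reading of every node.

A transmission takes one slot and carries the sender's latest reading. In every slot, the link of each node is independently erased with a fixed probability $\varepsilon\in[0,1)$, and we write $s=1-\varepsilon$. Erased packets do not interfere. A node has a *success* when its packet is the only unerased one in the slot. Nothing is recovered from collisions.

Under a *policy*, the decision of node $i$ to transmit in slot $t$ is an arbitrary function of $i$, of $t$, of the generation times of its own readings up to $t$, and of a random seed. The seed is known to all nodes and is independent of readings and erasures, so private randomness is a special case. The policy may depend on $(n,\alpha,\varepsilon)$. Nodes do not observe the channel. The *load* $\mathsf G$ of a policy is the limit superior of the time-averaged expected number of unerased packets per slot. The policy thus makes $\mathsf G/(s\lambda)$ transmissions per reading.

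Let $U_i(t)$ and $\tau_i(t)$ be the time stamps of the latest readings of node $i$ held, at the end of slot $t$, by the node and by the gateway. Over the next slot the AoI averages $t-\tau_i(t)+3/2$. Since $\mathbb E[t-U_i(t)]=1/\alpha-1$, the average AoI is

$$
\bar\Delta=\frac12+\frac1\alpha+\mathcal E,\qquad 
\mathcal E=\limsup_{T\to\infty}\mathcal E_T,\qquad
\mathcal E_T=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E[U_i(t)-\tau_i(t)].
$$

We call $\mathcal E$ the *excess age*, and denote by $\mathcal E^*$ its infimum over all policies.

The *gap* of a reading generated in slot $a$ is $a-U_i(a-1)$. It is geometric with mean $1/\alpha$. A reading generated in slot $a\ge1$ is *pending* at $t\ge a$ if its node has no success in $[a,t]$. Summing consecutive gaps gives

$$
U_i(t)-\tau_i(t)=\text{the total gap of the readings of node $i$ pending at $t$}. \tag{1}
$$

*Notation:* For $g\ge0$ we set

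$$
q(g)=1-se^{-g},\qquad \ell(g)=-\ln q(g),\qquad f(g)=\frac{g\,\ell(g)}{s},
$$

with $f(0)=0$ by continuity, and

$$
v(g)=\frac{1-q(g)}{1+q(g)},\qquad y(g)=\frac{q(g)}{1-q(g)}=\frac{e^g}{s}-1=\frac{1}{2v(g)}-\frac12. \tag{2}
$$

The function $v(g)=\sum_{k\ge1}(s/2)^ke^{-kg}$ is convex and strictly decreasing.

*Concavity of $f$:* We shall use the fact that $f$ is strictly concave as a function of $v$. In this variable,

$$
g=\ln\frac{s(1+v)}{2v}\le\frac{1-v}{2v},\qquad 
\ell=\ln\frac{1+v}{1-v}\le2\sinh\frac{\ell}{2}=\frac{2v}{\sqrt{1-v^2}}.
$$

Differentiating twice in $v$ and inserting these bounds gives

$$
\begin{aligned}
v(1-v)(1+v)^2\,(g\ell)''&=\frac{4v^2g}{1-v}-4+\frac{(1+2v)(1-v)}{v}\,\ell\\
&\le 2(1+2v)\sqrt{\frac{1-v}{1+v}}-2(2-v)<0.
\end{aligned}\tag{3}
$$

The last step holds because

$$
(2-v)^2(1+v)-(1+2v)^2(1-v)=3(1-v)^2(1+v)+2v^3>0.
$$

Now $f$ is positive on $(0,\infty)$ and tends to zero at both ends. By (3) it has a unique maximizer $g^*$ and is strictly increasing on $[0,g^*]$. We put $\kappa=f(g^*)$ and $y^*=y(g^*)$. At $g=1$ we have $s\,df/dg=\ln(1/q)-(1/q-1)<0$, so $g^*<1$.

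For $\varepsilon=0$, the function $f=\ln q\,\ln(1-q)$ is symmetric about $q=1/2$. In that case $g^*=\ln2$, $\kappa=(\ln2)^2$ and $y^*=1$.

*Balls and bins:* Suppose finitely many balls are placed in bins independently, each with its own distribution, and let $Z_t$ count the balls in bin $t$. These counts are negatively associated [13]. In particular, $\mathbb E\prod_t h_t(Z_t)\le\prod_t\mathbb E\,h_t(Z_t)$ for nonnegative nondecreasing functions $h_t$.

## III. Average AoI Analysis

We now bound the excess of an arbitrary policy from below. A lost reading leaves the gateway behind for a long time, so losses must be rare, and this takes many copies. Those copies in turn delay other readings. We bound both effects in terms of one parameter $\bar g$, starting from two general inequalities.

*A link with time-varying losses:* Let $q_1,\dots,q_w\in[0,1]$. Put $v_t=(1-q_t)/(1+q_t)$, $y_0=0$ and $y_t=q_t(1+y_{t-1})$. With $\mu_t=1+y_t+y_{t-1}=(1+q_t)(1+y_{t-1})$, we have

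$$
v_t\mu_t=1-(y_t-y_{t-1}),\qquad 
v_t\mu_t^2=\mu_t-(y_t+y_t^2)+(y_{t-1}+y_{t-1}^2).
$$

Hence $\sum v_t\mu_t=w-y_w$ and $\sum v_t\mu_t^2\le\sum\mu_t\le w+2\sum y_t$. The Cauchy–Schwarz inequality yields

$$
(w-y_w)^2\le\Big(\sum_{t=1}^w v_t\Big)\Big(w+2\sum_{t=1}^w y_t\Big). \tag{4}
$$

*Covering by independent sets:* Let $S_1,\dots,S_N$ be independent random subsets of $B=\{t_1,\dots,t_k\}$. Assume that $p_{jt}:=\mathbb P\{t\in S_j\}\le\delta$ and $k\delta\le1$, and put $h_t=\sum_jp_{jt}$. No assumption is made on the dependence within a set.

Replace the sets, one at a time, by independent sets $S_j'$ that equal $\{t\}$ with probability $p_{jt}$ and are otherwise empty. This cannot increase the probability of covering $B$. Indeed, condition on all sets except the one being replaced. If they leave at most one point uncovered, the conditional probability of a cover is unchanged. Otherwise it becomes zero.

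Next, let $j_r$ be the first index with $S'_{j_r}=\{t_r\}$. Condition on the values of $j_1,\dots,j_{r-1}$. For every other index, this only excludes some of the values $\{t_1\},\dots,\{t_{r-1}\}$. Those sets therefore remain independent, and each equals $\{t_r\}$ with probability at least $p_{jt_r}$. These probabilities sum to at least $h_{t_r}-(k-1)\delta$. Multiplying over $r$ gives

$$
\mathbb P\Big\{\bigcup_jS_j=B\Big\}\ge\prod_{t\in B}\Big(1-e^{-(h_t-(k-1)\delta)^+}\Big). \tag{5}
$$

*Blocks and conditional loads:* For the rest of this section, let $\eta>0$ be sufficiently small in terms of $\varepsilon$, and assume

$$
\eta\le\lambda\le4,\qquad n\ge\eta^{-9}. \tag{6}
$$

Implied constants depend only on $\varepsilon$. Define

$$
w=\lfloor\eta^7/\alpha\rfloor,\qquad \delta=\alpha w,\qquad M=\frac{2}{s\eta^2},\qquad H=\frac1{\eta^2},
$$

and put $\theta=M^2H\delta$ and $\xi=MHe^{1-H}$. Then

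$$
w\ge\frac{\eta^7n}{8}\ge\frac1{8\eta^2},\qquad \delta\le\eta^7,\qquad \theta=O(\eta),\qquad \xi=O\big(\eta^{-4}e^{-1/\eta^2}\big).
$$

Take $T$ to be a multiple of $w$, and split $[1,T]$ into blocks of $w$ slots. For a given block, let $\mathcal F$ consist of the seed and all readings generated before the block. A node is *active* if it obtains a reading in the block. This event is independent of $\mathcal F$ and has probability $\delta_0\in[\delta(1-\delta),\delta]$.

Let $A_j$ be the set of slots of the block in which node $j$ transmits, from its first reading in the block onwards. It is empty if $j$ is inactive. Let $R_j\subseteq A_j$ be the unerased part, and define

$$
g_t=\sum_{j=1}^n\mathbb P\{t\in R_j\mid\mathcal F\}=s\sum_{j=1}^n\mathbb P\{t\in A_j\mid\mathcal F\}. \tag{7}
$$

Each probability in (7) is at most $\delta$, and almost surely $g_t>0$ for $t\in A_j$. Since there is no feedback, the pairs $(A_j,R_j)$ are independent given $\mathcal F$.

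Write $\langle x_t\rangle=T^{-1}\sum_{t\le T}\mathbb E x_t$. Put $\hat g_t=\min\{g_t,g^*\}$, and define $\bar g\in[0,g^*]$ by $v(\bar g)=\langle v(\hat g_t)\rangle$. Jensen's inequality, applied with (3) and with the convexity of $v$, gives

$$
\langle f(g_t)\rangle\le\langle f(\hat g_t)\rangle\le f(\bar g),\qquad \bar g\le\langle g_t\rangle. \tag{8}
$$

*Blocking probability:* Condition on $\mathcal F$ and on the readings of node $i$ in the block, which fixes $A_i$. Consider any $A\subseteq A_i$ with $\sum_{t\in A}1/g_t\le M$. Let $A'=\{t\in A:g_t\le H\}$ and $k=|A'|$. Then $k\le MH$, so $k\delta\le\theta\le1$ and $\sum_{t\in A'}k\delta/g_t\le\theta$.

Node $i$ has no success in $A'$ if the sets $R_j$, $j\ne i$, cover $R_i\cap A'$. Apply (5) given $R_i$, with $h_t\ge g_t-\delta$, and then average over the erasures of node $i$. The probability of no success in $A'$ is at least

$$
\prod_{t\in A'}q(g_t-k\delta)\ \ge\ \prod_{t\in A'}\Big(1-\frac{k\delta}{g_t}\Big)q(g_t)\ \ge\ (1-\theta)\prod_{t\in A}q(g_t).
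$$

The first inequality holds because $q$ is concave and nonnegative.

In a slot $t\in A\setminus A'$, a success has probability at most $e^{1-g_t}\le He^{1-H}/g_t$. These probabilities sum to at most $\xi$. Under the same conditioning, we conclude that

$$
\mathbb P\{\text{node $i$ has no success in }A\}\ge(1-\theta)\prod_{t\in A}q(g_t)-\xi. \tag{9}
$$

*A typical reading:* Choose a block and a node $I$ uniformly at random, and condition on $I$ being active in that block. Denote the resulting law by $\mathbb P^\circ$. The joint law of the block, $I$ and $\mathcal F$ is unchanged by this conditioning. Let $a$ be the slot of the first reading of $I$ in the block. Its position in the block is independent of these three, and takes each value with probability between $(1-\delta)/w$ and $2/w$.

If the block starts at $t_0$, put $\gamma_i=t_0-U_i(t_0-1)$. The $\gamma_i$ are determined by $\mathcal F$ and are i.i.d. geometric with mean $1/\alpha$. The reading at $a$ has gap at least $\gamma_I$. Let $d$ be the number of slots of the block at which it is pending. By (1),

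$$
\mathcal E_T\ge\frac{\delta_0}{w}\,\mathbb E^\circ[\gamma_I d]\ge(1-\delta)\,\mathbb E^\circ[\alpha\gamma_I d]. \tag{10}
$$

Let $X=\sum_{t\in A_I}1/g_t$ and $L=\sum_{t\in A_I}\ell(g_t)$. By (7), given $\mathcal F$, slot $t$ belongs on average to $g_t/s$ of the sets $A_j$. The mean number of active nodes is $n\delta_0\ge\lambda w(1-\delta)$. Together with (8), this gives

$$
\mathbb E^\circ X\le\frac1{s\lambda(1-\delta)},\qquad 
\mathbb E^\circ L\le\frac{f(\bar g)}{\lambda(1-\delta)}. \tag{11}
$$

In particular, $\mathbb P^\circ\{X>M\}\le\eta$.

*Cost of long outages:* Let $\mathcal A$ be the event that $X\le M$, that $\alpha\gamma_I\ge\eta$, and that the block has at least $\eta w$ slots from $a$ onwards. These conditions fail with probabilities at most $\eta$, $\eta$ and $2\eta$, so $\mathbb P^\circ(\mathcal A)\ge1-4\eta$. On $\mathcal A$, having no success in $A_I$ implies $d\ge\eta w$. Thus (9) and (10) give

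$$
\mathcal E_T\ge(1-\delta)\,\eta^2w\,\Big((1-\theta)\,\mathbb E^\circ[\mathbf 1_{\mathcal A}e^{-L}]-\xi\Big).
$$

By Jensen's inequality conditionally on $\mathcal A$, by (11), and by $\eta\le\lambda$,

$$
\mathbb E^\circ[\mathbf 1_{\mathcal A}e^{-L}]\ge(1-4\eta)\,e^{-(1+6\eta)f(\bar g)/\lambda}\ge(1-4\eta)\,e^{-6\kappa}\,e^{-f(\bar g)/\lambda}.
$$

Since $e^{-f(\bar g)/\lambda}\ge e^{-\kappa/\eta}$, the term $\xi$ is negligible for small $\eta$. Hence, for some $c=c(\varepsilon)>0$,

$$
\mathcal E_T\ge c\,\eta^9\,n\,e^{-f(\bar g)/\lambda}. \tag{12}
$$

*Cost of short delays:* For a slot $u$ in a block that ends at $t_1$, define

$$
\Phi_u=\sum_{t=u}^{t_1}\ \prod_{z=u}^{t}q(\hat g_z)\ \le\ y^*.
$$

Let $r=\lceil1/\eta\rceil$. The terms after the first $r$ contribute at most $q(g^*)^ry^*$. When $X\le M$, apply (9) to $A_I\cap[a,t]$ for each $t$ in the block with $a\le t<a+r$, and use $q(\hat g_z)\le q(g_z)\le1$. The conditional mean of $d$ is then at least

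$$
(1-\theta)\big(\Phi_a-q(g^*)^ry^*\big)-r\xi\ \ge\ \Phi_a-O(\eta).
$$

When $X>M$, we use only $d\ge0\ge\Phi_a-y^*$. Therefore

$$
\mathbb E^\circ[\alpha\gamma_Id]\ge\mathbb E^\circ[\alpha\gamma_I\Phi_a]-y^*\,\mathbb E^\circ[\alpha\gamma_I\mathbf 1_{X>M}]-O(\eta).
$$

As $\mathbb E^\circ[(\alpha\gamma_I)^2]\le2$, the second expectation on the right is at most $\sqrt{2\eta}$.

In the first expectation, averaging over $I$ replaces $\alpha\gamma_I$ by $\Gamma=(\alpha/n)\sum_i\gamma_i$. This variable has mean $1$ and variance at most $1/n$. So the first expectation is at least $\mathbb E^\circ\Phi_a-y^*/\sqrt n$. Also $\mathbb E^\circ\Phi_a\ge(1-\delta)\langle\Phi_t\rangle$. With (10), we obtain $\mathcal E_T\ge\langle\Phi_t\rangle-O(\sqrt\eta)$.

Finally, apply (4) in each block with $q_t=q(\hat g_t)$. Within a block, $\sum_ty_t=\sum_u\Phi_u$ and $y_w\le y^*$. Take square roots, take expectations, average over blocks, and apply the Cauchy–Schwarz inequality. This gives

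$$
(1-y^*/w)^2\le v(\bar g)\,\big(1+2\langle\Phi_t\rangle\big).
$$

Since $v(\bar g)\ge v(g^*)>0$, it follows from (2) that

$$
\mathcal E_T\ge y(\bar g)-O(\sqrt\eta). \tag{13}
$$

The parameter $\bar g$ depends on $T$, so we let $T\to\infty$ along a subsequence on which it converges. Note also that $\langle g_t\rangle$ is at most the average load over $[1,T]$. Then (8), (12) and (13) prove the following result.

**Proposition 1.** *There are $\eta_0,c,C>0$, depending only on $\varepsilon$, with the following property. If $\eta\le\eta_0$ and (6) holds, then for every policy there is a $\bar g\in[0,g^*]$ such that*

$$
\mathcal E\ge\frac{e^{\bar g}}{s}-1-C\sqrt\eta,\qquad 
\mathcal E\ge c\,\eta^9\,n\,e^{-f(\bar g)/\lambda},\qquad 
\mathsf G\ge\bar g. \tag{14}
$$

*Remark 1 (High rates):* Each slot has at most one success. For $t\ge n$ this implies $\sum_i(t-\tau_i(t))\ge n(n-1)/2$. Hence $\mathcal E\ge(n+1)/2-n/\lambda$, which is at least $n/4$ when $\lambda>4$.

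## IV. Minimum AoI over All Access Policies

We first evaluate the policies of [6]. We then construct a policy that matches (14), and combine the two bounds.

*Two-probability policies:* In [6], a node transmits with probability $\pi_{\mathsf f}$ in the slot of a new reading, and with probability $\pi_{\mathsf s}$ otherwise. Put $\rho=\alpha\pi_{\mathsf f}+(1-\alpha)\pi_{\mathsf s}$ and $\omega=s(1-s\rho)^{n-1}$. The formula for $\bar\Delta$ derived there is equivalent to $\mathcal E=(1/\omega-\pi_{\mathsf f})/\rho$. Since $1/\omega\ge1+(n-1)\rho$, all of these policies have

$$
\mathcal E\ge n-1. \tag{15}
$$

For $n\ge1/s$, the choice $\pi_{\mathsf f}=\pi_{\mathsf s}=1/(sn)$ gives $\mathcal E\le en$.

*Head-and-tail policy:* Fix $g\in(0,g^*]$ and $\pi\in(0,1)$. In the analysis of this policy, $\lambda\to0$ and all estimates are uniform in $n$. Constants may depend on $(\varepsilon,g,\pi)$. Set

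$$
b=\Big\lceil\frac{6e^2\ln(1/\lambda)}{s\pi(1-\pi)^5}\Big\rceil,\qquad 
K=\Big\lceil\frac{g}{s\lambda}\Big\rceil,\qquad 
m=\lceil\lambda^{-4}\rceil,\qquad W=b+Km=O(\lambda^{-5}).
$$

Every reading, including those before slot $1$, independently draws a *schedule* over the $W$ slots that start with its own.

- The *head* consists of the first $b$ slots. Each is marked independently with probability $\pi$.
- The *tail* consists of the next $K$ frames of $m$ slots each. One uniformly chosen slot is marked in each frame, independently.

A node sends its latest reading in every slot marked by at least one of its schedules. The head keeps the typical delay short, and the tail makes losses rare. The load satisfies $\mathsf G\le s\lambda(b+K)=g+o(1)$.

*Interference from tails:* Tag a reading generated in slot $a\ge1$, and call the readings of other nodes *foreign*. Let $N_t$ be the number of foreign readings whose tail spans slot $t$. It is binomial, with mean at most $\lambda Km\le(g+\lambda)m/s\le m/s$. By Bernstein's inequality, the event

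$$
N_t\le(g+2\lambda)m/s\quad\text{for all }t\in[a,a+W) \tag{16}
$$

fails with probability at most $\nu:=We^{-1/(3\lambda^2)}$.

Call a slot *quiet* if no foreign head marks it, and let $Z_t$ count the foreign tail marks in slot $t$. Given all marks, the quiet slots marked by the tagged schedule fail independently, with probabilities at most $1-s\varepsilon^{Z_t}$. Here $0^0=1$.

Now condition only on the foreign readings, their head marks and the tagged schedule. The foreign tail marks are then independent balls, so the product inequality of Sec. II applies. On the event (16), the conditional mean of $\varepsilon^{Z_t}$ is

$$
(1-s/m)^{N_t}\ge e^{-(g+2\lambda)m/(m-1)}\ge e^{-g-3\lambda}.
$$

Put $p=se^{-g-3\lambda}\ge se^{-2}$. For an interval $B\subseteq[a,a+W)$, let $Q_B$ count its quiet slots that are marked by the tagged schedule. We have shown that

$$
\mathbb P\{\text{no tagged mark in $B$ is a success}\}\le\mathbb E\big[(1-p)^{Q_B}\big]+\nu. \tag{17}
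$$

*Delay in the head:* Let $P_u$ be the probability in (17) for $B=[a,a+u)$. Let $J$ count the foreign readings generated in $(a-b,a+b)$, so that $\mathbb P\{J\ge j\}\le(2b\lambda)^j$. Given the foreign readings, each slot of the tagged head is marked and quiet with probability at least $\pi(1-\pi)^J$, independently of the other slots. Hence, for $u\le b$,

$$
P_u\le\mathbb E\big[(1-p\pi(1-\pi)^J)^u\big]+\nu.
$$

Separating the case $J=0$ gives $P_u\le(1-p\pi)^u+2b\lambda+\nu$. Separating the case $J\le5$ and using the choice of $b$ gives $P_b\le\lambda^6+(2b\lambda)^6+\nu$. Therefore

$$
\sum_{u=1}^WP_u\le\frac1{p\pi}-1+2b^2\lambda+b\nu+WP_b=\frac{e^g}{\pi s}-1+o(1). \tag{18}
$$

*Failure of a schedule:* Call a frame of the tagged tail *good* if its mark is quiet and lies outside the first $b$ slots of the frame. This event depends only on that mark, on the foreign readings generated within the frame, and on their heads. Frames are thus good independently, each with probability at least $1-b/m-b\lambda\ge1-2b\lambda$.

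Let $\phi=P_W$ be the probability that the entire schedule fails. By (17),

$$
\phi\le\big(1-p(1-2b\lambda)\big)^K+\nu\le\big(q(g)+5b\lambda\big)^K+\nu\le\lambda^{-C'}e^{-f(g)/\lambda} \tag{19}
$$

for some constant $C'$. The last step uses $q(g)^K\le e^{-f(g)/\lambda}$ and $b\lambda K=O(\ln(1/\lambda))$.

*Recovery after a failure:* Let $a_0=a$, and let $a_{j+1}$ be the slot of the node's first reading at or after $a_j+2W$. The outcome of the schedule drawn at $a_j$ depends only on its own marks, on the erasures in $[a_j,a_j+W)$, and on the foreign readings in $(a_j-W,a_j+W)$ with their schedules. These ranges are disjoint for different $j$. Given the node's readings, the schedules therefore fail independently, each with probability $\phi$.

Let $N$ be the index of the first of these schedules that does not fail, and let $a+d'$ be the slot of its first success. Then $d'\le\min\{d',W\}+a_N-a_0$. Each increment $a_{j+1}-a_j$ has mean at most $2W+1/\alpha$, so

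$$
\mathbb E d'\le\sum_{u=1}^WP_u+\frac{\phi}{1-\phi}\Big(2W+\frac n\lambda\Big). \tag{20}
$$

The tagged reading is pending for at most $d'$ slots, and $d'$ is independent of its gap. Readings occur at rate $\alpha$ and have mean gap $1/\alpha$. Thus (1) gives $\mathcal E\le\mathbb Ed'$, and (18)–(20) prove the counterpart of Proposition 1.

**Proposition 2.** *Fix $g\in(0,g^*]$ and $\pi\in(0,1)$. There is a constant $C_1=C_1(\varepsilon,g,\pi)$ such that, as $\lambda\to0$ and uniformly in $n$, the head-and-tail policy satisfies*

$$
\mathcal E\le\frac{e^g}{\pi s}-1+o(1)+\lambda^{-C_1}\,n\,e^{-f(g)/\lambda},\qquad \mathsf G\le g+o(1). \tag{21}
$$

*Optimum below the threshold:* Let $n\to\infty$ with $\lambda\ln n\to\beta<\kappa$, and let $g_\beta\in[0,g^*)$ solve $f(g_\beta)=\beta$. For fixed $g\in(g_\beta,g^*]$, the last term in the bound on $\mathcal E$ in (21) equals $\exp\{-(f(g)-\beta+o(1))/\lambda\}$, which tends to zero. Letting $g\downarrow g_\beta$ and $\pi\uparrow1$ gives $\limsup\mathcal E^*\le y(g_\beta)$.

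For the reverse inequality, first let $\beta>0$. Apply Proposition 1 with $\eta=\lambda$ to any sequence of policies with $\mathcal E\le n^{o(1)}$. The second bound in (14) forces $f(\bar g)\ge\beta-o(1)$, and hence $\bar g\ge g_\beta-o(1)$. The other two bounds then give

$$
\mathcal E\ge y(g_\beta)-o(1),\qquad \mathsf G\ge g_\beta-o(1). \tag{22}
$$

This applies in particular to policies with $\mathcal E\le\mathcal E^*+1/n$.

Now let $\beta=0$. A reading is pending for at least $u$ slots whenever its node's link is erased in all of them. This has probability $\varepsilon^u$, independently of the gap. So (1) gives $\mathcal E\ge\varepsilon/(1-\varepsilon)=y(0)$.

*Optimum above the threshold:* Suppose that $\lambda\ge\kappa/\ln n$. Use Proposition 1 with $\eta=\kappa/\ln n$ if $\lambda\le4$, and Remark 1 otherwise. For large $n$ and some $c'=c'(\varepsilon)>0$, we get

$$
\mathcal E^*\ge c'\,(\ln n)^{-9}\,n\,e^{-\kappa/\lambda}. \tag{23}
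$$

If $\lambda\ln n\to\beta>\kappa$, the right side is $n^{1-\kappa/\beta+o(1)}$. For finite $\beta$, this is matched by (21) with $g=g^*$ and $\pi=1/2$. For $\beta=\infty$, it is matched by the bound $\mathcal E^*\le en$.

The same estimates locate the transition more precisely. The right side of (23) diverges when $\kappa/\lambda\le\ln n-10\ln\ln n$. In the other direction, take $g=g^*$ and $\pi=1/2$ in (21). The function $\lambda^{-C_1}e^{-\kappa/\lambda}$ is increasing for small $\lambda$. Hence the bound on $\mathcal E$ stays bounded whenever $\kappa/\lambda\ge\ln n+(C_1+1)\ln\ln n$.

We have proved our main result.

**Theorem 1.** *Fix $\varepsilon\in[0,1)$, and let $n\to\infty$ with $\alpha=\alpha_n\in(0,1)$. Let $\bar\Delta^*=1/2+1/\alpha+\mathcal E^*$ be the infimum of the average AoI over all feedback-free policies of Sec. II.*

*(a) If $n\alpha\ln n\to\beta\in[0,\kappa)$, then*

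$$
\bar\Delta^*=\frac1\alpha-\frac12+\frac{e^{g_\beta}}{1-\varepsilon}+o(1),
$$

*where $g_\beta$ is the unique solution of $f(g)=\beta$ in $[0,g^*)$.*

*(b) If $n\alpha\ln n\to\beta\in(\kappa,\infty]$, then $\mathcal E^*=n^{1-\kappa/\beta+o(1)}$.*

*(c) There is a constant $C_2=C_2(\varepsilon)$ such that $\mathcal E^*$ stays bounded if $n\alpha\le\kappa/(\ln n+C_2\ln\ln n)$. It tends to infinity if $n\alpha\ge\kappa/(\ln n-10\ln\ln n)$.*

## V. Discussion and Results

Theorem 1 and the bounds behind it have three consequences for the setting of [6].

*Observation 1:* The transition is discontinuous. As $\beta$ increases to $\kappa$, the limiting excess rises only to the finite value $y^*$. For every $\beta>\kappa$, the excess is polynomial in $n$. On a pure collision channel, $\kappa\simeq0.480$ and the limiting excess below the threshold is less than one slot. At $\beta=\kappa/2$ it is about $0.11$ slots, against at least $n-1$ in (15). For the value $\varepsilon=0.25$ used in [6], we find $g^*\simeq0.81$, $\kappa\simeq0.438$ and $y^*\simeq2.0$.

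*Observation 2:* This gain requires retransmissions at every erasure probability. Let $0<\beta<\kappa$. By (22), a policy with bounded excess makes at least

$$
\Big(\frac{g_\beta}{(1-\varepsilon)\beta}-o(1)\Big)\ln n
$$

transmissions per reading. The head-and-tail policy, with $(g,\pi)$ tending sufficiently slowly to $(g_\beta,1)$, attains this number and the minimum excess simultaneously. A policy with only $o(\ln n)$ transmissions per reading has $\mathsf G\to0$, and (14) then gives $\mathcal E\ge n^{1-o(1)}$. The finding of [6] that stale packets do not help when $\varepsilon=0$ is therefore specific to two-probability policies.

*Observation 3:* Coordination in advance changes neither the threshold, nor the limit below it, nor the exponent above it. Our lower bounds cover time division, protocol sequences and any mixture of these with random access. All our upper bounds are attained by identical nodes that share only the slot boundaries. By comparison, a reading under round robin waits $(n-1)/2$ slots on average for its node's turn.

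These statements are asymptotic. We have not optimized the powers of $\lambda$ in (14) and (21), and we make no numerical claim for moderate $n$. The exact behavior inside the window of Theorem 1(c) remains open.

## VI. Conclusions

We studied the minimum average AoI of a large feedback-free network with Bernoulli readings, independent erasures and destructive collisions. The excess over an ideal channel has a sharp threshold at a total generation rate of $\kappa/\ln n$. Below it, we determined the minimum AoI to within a vanishing fraction of a slot, reducing the excess from the $n-1$ or more slots of [6] to a constant. Above it, we determined the exponent with which the excess must grow. Both limits hold for arbitrary coordinated policies and are attained by uncoordinated ones.

## References

[1] S. Kaul, M. Gruteser, V. Rai, and J. Kenney, "Minimizing age of information in vehicular networks," in *Proc. IEEE SECON*, 2011.

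[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] R. D. Yates and S. K. Kaul, "Status updates over unreliable multiaccess channels," in *Proc. IEEE ISIT*, 2017.

[4] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, 2022.

[5] Y. Zhu, Y. Lin, Y.-H. Lo, K. W. Shum, and Y. Zhang, "Age of information in random access channels without feedback," arXiv:2612.03090, 2026.

[6] A. Munari, "On the value of retransmissions for age of information in random access networks without feedback," arXiv:2205.15077, 2022.

[7] G. L. Choudhury and S. S. Rappaport, "Diversity ALOHA: A random access scheme for satellite communications," *IEEE Trans. Commun.*, vol. 31, no. 3, 1983.

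[8] B. Hajek, N. B. Likhanov, and B. S. Tsybakov, "On the delay in a multiple-access system with large propagation delay," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, 1994.

[9] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, no. 7, 1970.

[10] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, vol. 65, no. 4, 2019.

[11] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," in *Proc. COLT*, 2020.

[12] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141, 2018.

[13] D. Dubhashi and D. Ranjan, "Balls and bins: A study in negative dependence," *Random Struct. Algorithms*, vol. 13, no. 2, 1998.
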